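# Minimax Rates for Single-Input Triangular Fuzzy Controllers with Noisy Inputs and Known Design Density

Claude

*Autonomous unpublished manuscript*

**Abstract —** We determine how accurately a single-input Sugeno controller with a fixed number $\ell$ of free knots and bounded consequents can be identified from $m$ samples with random errors in both input and output. The true inputs have a known, smooth, positive density. For triangular membership functions and independent Gaussian errors, the minimax squared $L_2$ error has exact order $m^{-1/(2\ell)}$. The upper bound holds for all independent errors with enough moments and centered output error, and the estimator does not need to know their distributions.

If the output error is only assumed to have conditional mean zero, the order becomes $m^{-1/(4\ell)}$, for B-spline membership functions of every order $k\ge2$. If the input density is unknown, no algebraic rate is possible for triangular controllers with $\ell\ge3$. The main tool is a sharp Hölder stability estimate for recovering a polygonal graph from finitely many moments.

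**Key words —** *fuzzy control, free-knot splines, errors in variables, minimax rates, moment problems, ill-posed problems.*

## 1 Introduction

The input-output function of a Sugeno controller with B-spline membership functions is a spline, and tuning the membership functions means moving its knots. Burger, Haslinger and Bodenhofer [2] showed that fitting such a controller to data is ill-posed, and they analyzed two regularization methods. A distinctive feature of their setting is that the measured inputs are noisy as well as the outputs.

### 1.1 Fuzzy Control with Noisy Inputs

The convergence theorems of [2] keep the sample fixed and let both noise levels tend to zero. The authors close by asking about the generalization error when the number of rules stays bounded, the sample grows, and the sampling locations are random.

We study this question with both kinds of noise present, at fixed levels. Ordinary least squares then has the wrong target: it estimates the mean output given the *measured* input, which is a blurred version of the controller. We ask how well any method can recover the controller itself.

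### 1.2 Errors in Variables and Ill-posedness

With exact, equally spaced inputs, a spline with a fixed number of free knots can be estimated with squared error $1/m$, up to logarithmic factors [16]. With Gaussian input errors, the optimal rates over classical smoothness classes are only logarithmic [5]. Segmented regression with input errors is studied in [12], and [15] is a recent empirical comparison of corrections for spline models. Asymptotic laws for a fixed piecewise parametric function in inverse regression are given in [1, 6].

We know of no earlier minimax rate for free-knot splines with input errors. Such a rate has to account for configurations in which many knots nearly coincide.

The closest results concern finite mixtures, where Heinrich and Kahn [10] and Wu and Yang [18] found exponents inversely proportional to the number of components. Our rate $m^{-1/(4\ell)}$ adapts their moment arguments. The faster rate needs moments that are nonlinear in the output. The use of such moments with independent errors goes back to Geary [8] for straight lines; see [14] for nonparametric identifiability.

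We also use two classical ideas. The first is counting sign changes, as in Markov's moment problem [11]. The second is that integrals over polygons reduce to sums over vertices [3], which underlies the reconstruction of shapes from moments [9, 13]. We combine them into an estimate with the optimal exponent that remains valid as the polygon degenerates.

### 1.3 Rates of Identification

The table summarizes our results for one input, bounded consequents, a fixed number $\ell$ of free knots and Gaussian input errors.

| Membership functions | Input density | Output errors | Minimax squared $L_2$ error |
|---|---|---|---|
| triangular | known, smooth, positive | independent Gaussian | $\asymp m^{-1/(2\ell)}$ |
| any order $k\ge2$ | known, smooth, positive | conditionally centered, bounded by one | $\asymp m^{-1/(4\ell)}$ |
| triangular, $\ell\ge3$ | unknown, in a $C^s$ ball | independent Gaussian | $\ge m^{-C/\log\log m}$ |

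The first row is the main result. Compared with the second, independence reduces the sample size needed for a given accuracy to its square root. This gain is unavailable to methods that compress the outputs into a moderate number of linear statistics (Theorem 4.3(c)).

The upper bounds need no knowledge of the error distributions. The third row shows that knowledge of the input density cannot be replaced by a smoothness assumption.

### 1.4 Organization of the paper

Section 2 defines the model and constructs pairs of controllers that are hard to distinguish. Section 3 proves the stability estimates. Section 4 derives the upper and lower bounds for the risk, and Section 5 discusses extensions.

## 2 Identification of Sugeno Controllers

### 2.1 Basic definitions

**Definition 2.1.** For $k\ge2$ and $\ell\ge1$, let $S_{k,\ell}$ be the set of functions

$$f(x)=\sum_{j=1}^{\ell+k}\alpha_jB_{j,k}(x;\mathbf t),\qquad x\in[0,1],\quad \alpha_j\in[0,1].$$

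Here $B_{j,k}$ are the normalized B-splines of order $k$ with arbitrary interior knots $0<t_1<\dots<t_\ell<1$ and $k$-fold knots at $0$ and $1$.

These are the Sugeno controllers with $\ell+k$ rules and consequents in $[0,1]$. The triangular class $S_{2,\ell}$ consists of all continuous piecewise linear maps $[0,1]\to[0,1]$ with at most $\ell$ breakpoints.

The true input $X$ has a strictly positive density $p\in C^{2\ell+4}[0,1]$, which is known except in Section 4.3. We observe $m$ independent copies of

$$W=X+U,\qquad Y=f(X)+V. \tag{2.1}$$

We consider two error models, the first contained in the second.

- **(I)** *Independent errors:* $X,U,V$ are independent and $\mathbb EV=0$.
- **(C)** *Centered errors:* $U$ is independent of $(X,V)$ and $\mathbb E[V\mid X]=0$.

Positive constants $c,C$ may depend on $k,\ell,p$ and, in Sections 4 and 5, on the stated parameters of the errors. They never depend on $m$, the knots or the consequents.

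### 2.2 Identification as an ill-posed problem

The first example gives two controllers for which *every* function of the output has the same low-order moments in $x$. It uses the symmetry of a regular polygon, a device familiar from non-uniqueness examples in geometric tomography [7].

**Example 2.2.** Let $\ell\ge2$ and $\beta=\pi/(4\ell)$. For $j$ modulo $2\ell$, put

$$\theta_j=\beta+\frac{j\pi}{\ell},\qquad x_j=\frac12-\frac{\cos\theta_j}{2\cos\beta},\qquad y_j=\frac{1-(-1)^{\ell-j}}2 .$$

Then $0=x_0<\dots<x_\ell=1$ and $x_{j+\ell}=1-x_j$. Let $F$ be the polygonal function through the points $(x_j,y_j)$ with $0\le j\le\ell$, and let $G$ be the one through those with $\ell\le j\le2\ell$. Extend both by zero for $x>1$. They differ, because $0<x_{2\ell-1}<x_1$. We claim that

$$\int_0^1x^i\,[\phi(F(x))-\phi(G(x))]\,dx=0\qquad(0\le i\le\ell-2,\ \phi\in C^1). \tag{2.2}$$

The two graphs form a closed zigzag with $\ell$ upper vertices. The edges entering and leaving the upper vertex $j$ cross the level $y\in(0,1)$ at

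$$\xi_j^\mp=yx_j+(1-y)x_{j\mp1}=\tfrac12-A\cos(\theta_j\mp\tau),$$

where $A$ and $\tau$ are the modulus and argument of $(y+(1-y)e^{\mathrm i\pi/\ell})/(2\cos\beta)$.

The angles of the upper vertices are equally spaced. Averaging a trigonometric polynomial of degree less than $\ell$ over $\ell$ equally spaced angles gives its constant term. Hence, for every polynomial $Q$ of degree less than $\ell$,

$$\int_0^1Q'(x)\,[\mathbf 1_{y<F(x)}-\mathbf 1_{y<G(x)}]\,dx=\pm\sum_{j:\,y_j=1}[Q(\xi_j^+)-Q(\xi_j^-)]=0 .$$

Multiplying by $\phi'(y)$ and integrating in $y$ proves (2.2). For $\ell=1$, condition (2.2) is empty and we take $F=(1-x)_+$, $G=0$.

For $0<h<1$, the functions $f_h=F(\cdot/h)$ and $g_h=G(\cdot/h)$ belong to $S_{2,\ell}$, and $\|f_h-g_h\|_2^2=ch$.

If only $\phi(y)=y$ is tested, about twice as many moments can be matched.

**Example 2.3.** For $k\ge2$ and $0<h<1$, put

$$u_j(x)=\frac{4^{-\ell}}{j}\binom{2\ell-1}{j-1}\Big(1-\frac{2\ell x}{jh}\Big)_+^{k-1},\qquad 1\le j\le2\ell,$$

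$$\bar f_h=\tfrac12+\sum_{j\text{ even}}u_j,\qquad \bar g_h=\tfrac12+\sum_{j\text{ odd}}u_j .$$

If $t$ is an interior knot, Marsden's identity [4] shows that the B-spline coefficients of $(1-x/t)_+^{k-1}$ lie in $[0,1]$. So $\bar f_h,\bar g_h\in S_{k,\ell}$, with values in $[\frac12,\frac34]$.

Their difference is supported in $[0,h]$, and $\|\bar f_h-\bar g_h\|_2^2=ch$. Its $i$-th moment is proportional to $\sum_j(-1)^j\binom{2\ell-1}{j-1}j^i$, so

$$\int_0^1x^i(\bar f_h-\bar g_h)\,dx=0\qquad(0\le i\le2\ell-2). \tag{2.3}$$

## 3 Stability

We now show that both examples are extremal.

The knots of $f,g\in S_{k,\ell}$ together divide $[0,1]$ into at most $2\ell+1$ intervals, which we call *cells*. For a cell $I$, let $h_I$ be its length and let $a_I=\max_I|f-g|\le1$. Fix a longest cell $I_0$, so that $h_{I_0}\ge1/(2\ell+1)$.

Suppose a piecewise polynomial $u$ has at most $s$ sign changes on an interval. Then there is a polynomial $P=\pm\prod_i(x-\xi_i)$ of degree at most $s$, with roots in that interval, such that $Pu\ge0$ almost everywhere on it. We call $P$ a *sign polynomial* of $u$. On any interval $I$ of length $h\le1$ we have $\max_I|P|\ge ch^s$. By scaling and compactness, it follows that

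$$\int_I|PQ|\ge c\,h^{s+1}\max_I|Q| \tag{3.1}$$

for all polynomials $Q$ of bounded degree.

### 3.1 Moments that are linear in the output

**Lemma 3.1.** *Let $f,g\in S_{k,\ell}$ and*

$$d_p(f,g)=\max_{0\le i<2\ell+k}\Big|\int_0^1x^i(f-g)\,p\,dx\Big| .$$

*The polynomial $Q_0$ that agrees with $f-g$ on $I_0$ satisfies $\max_{[0,1]}|Q_0|\le Cd_p(f,g)$. Moreover, every cell satisfies*

$$a_Ih_I^{2\ell}\le C\,d_p(f,g). \tag{3.2}$$

*Proof.* The difference $f-g$ is a combination of at most $2\ell+k$ B-splines on the merged knots. By variation diminution [4], it has fewer than $2\ell+k$ sign changes. Its sign polynomial $P$ has bounded coefficients, so $\int|P(f-g)|p\le Cd_p$. Now (3.1) gives $a_{I_0}\le Cd_p$. Since the length of $I_0$ is bounded below, the first assertion follows.

The spline $f-g-Q_0$ vanishes on $I_0$, so $k$ of its B-spline coefficients are zero. It therefore has at most $2\ell-1$ sign changes. Its weighted moments of order less than $2\ell$ are bounded by $Cd_p$. The same argument gives

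$$h_I^{2\ell}\max_I|f-g-Q_0|\le Cd_p,$$

and (3.2) follows. □

### 3.2 Moments of polygons

The next lemma shows that finitely many moments of a polygon control its integrals against all smooth test functions. No separation of the vertices is needed.

**Lemma 3.2.** *Let $N\ge3$ and $B\ge1$. Let $D$ be the winding number of a closed polygonal path with at most $N$ vertices, all in $[-B,B]^2$. Suppose that*

$$\Big|\iint x^iy^jD\,dx\,dy\Big|\le\delta\qquad(i+j\le N-3).$$

*If $\psi\in C^N(\mathbb R^2)$ is supported in $[-B,B]^2$, then for all $\mathbf v_0\in\mathbb R^2$ and $0<r\le B$,*

$$\Big|\int\psi\Big(\frac{\mathbf v-\mathbf v_0}r\Big)D(\mathbf v)\,d\mathbf v\Big|\le C(N,B)\,\delta\,r^{3-N}\|\psi\|_{C^N}. \tag{3.3}$$

*Proof.* By repeating vertices, we may assume that there are exactly $N$ of them, $\mathbf v_1,\dots,\mathbf v_N$. Fix a unit vector $\mathbf n$, put $z_j=\mathbf n\cdot\mathbf v_j$, and define

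$$\Lambda(\Phi)=\int\Phi''(\mathbf n\cdot\mathbf v)D(\mathbf v)\,d\mathbf v$$

for smooth $\Phi$. Almost everywhere, $D$ is a signed sum of the indicators of the triangles $T_j$ with vertices $\mathbf v_1,\mathbf v_j,\mathbf v_{j+1}$. The Hermite–Genocchi formula for divided differences gives

$$\int_{T_j}\Phi''(\mathbf n\cdot\mathbf v)\,d\mathbf v=2\,|T_j|\;\Phi[z_1,z_j,z_{j+1}] .$$

Thus $\Lambda(\Phi)$ is unchanged when $\Phi$ is replaced by its Hermite interpolant at $z_1,\dots,z_N$. In Newton's form this reads

$$\Lambda(\Phi)=\sum_{s=2}^{N-1}\Phi[z_1,\dots,z_{s+1}]\;\Lambda\Big(\prod_{j\le s}(\cdot-z_j)\Big).$$

Each value of $\Lambda$ on the right is a bounded combination of moments of degree at most $N-3$, so its modulus is at most $C\delta$.

Take $\Phi''(z)=e^{-\mathrm i\rho z}$ with $\rho>0$. The divided difference of order $s$ then has modulus at most $\rho^{s-2}$. Since $\mathbf n$ was arbitrary, the Fourier transform of $D$ satisfies

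$$|\widehat D(\boldsymbol\xi)|\le C\delta\,(1+|\boldsymbol\xi|)^{N-3}.$$

Also $|\widehat\psi(\boldsymbol\xi)|\le C\|\psi\|_{C^N}(1+|\boldsymbol\xi|)^{-N}$. By Parseval's identity, the left side of (3.3) is at most

$$C\delta\|\psi\|_{C^N}\int_{\mathbb R^2}(1+|\boldsymbol\xi|)^{-N}(1+|\boldsymbol\xi|/r)^{N-3}\,d\boldsymbol\xi\le C\delta\,r^{3-N}\|\psi\|_{C^N}.\qquad\square$$

For bounded functions $f,g$ on $[0,1]$, define the moment distance

$$d(f,g)=\max_{i+j\le2\ell+2}\Big|\int_0^1x^i(f^j-g^j)\,dx\Big| .$$

Suppose that $f$ and $g$ are continuous and piecewise linear, with at most $\ell$ knots each, and bounded by a constant depending only on $\ell$. On $0<x<1$, the function $\mathbf 1_{y<f(x)}-\mathbf 1_{y<g(x)}$ is the winding number of a closed path with at most $2\ell+4$ vertices. Applying Lemma 3.2 with $r=1$ to a compactly supported extension of $u(x)\,jy^{j-1}$ gives

$$\Big|\int_0^1u\,(f^j-g^j)\,dx\Big|\le C(\ell)\,d(f,g)\,\|u\|_{C^{2\ell+4}[0,1]}\qquad(1\le j\le2\ell+2). \tag{3.4}$$

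### 3.3 The sharp estimate

**Theorem 3.3 (Stability).** *For all $f,g\in S_{2,\ell}$ and every cell $I$,*

$$a_I^{\ell+1}h_I^{\ell}\le C(\ell)\,d(f,g). \tag{3.5}$$

*Consequently,*

$$\|f-g\|_q^q\le C(\ell)\,d(f,g)^{1/\ell}\qquad(1+1/\ell\le q<\infty), \tag{3.6}$$

*and the exponent $1/\ell$ cannot be increased.*

*Proof.* Write $a=a_I$, $h=h_I$ and $d=d(f,g)$. We use Lemma 3.1 with the uniform density, for which $d_p\le d$.

If $h\ge a$, then (3.5) follows from (3.2). If $a\le2\max_{[0,1]}|Q_0|$, then $a\le Cd$, and (3.5) follows again. So assume that

$$h<a,\qquad a>2\max_{[0,1]}|Q_0| .$$

In particular, $I\ne I_0$. The reflection $x\mapsto1-x$ changes $d$ by a bounded factor, so we may assume that $I$ lies to the left of $I_0$.

*Step 1: Normalization.* Let $\lambda_f,\lambda_g$ be the affine functions that agree with $f,g$ on $I_0$. Their slopes have modulus at most $2\ell+1$, and $\lambda_f-\lambda_g=Q_0$. Put

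$$F=f-\lambda_f,\qquad G=g-\lambda_g .$$

These functions are bounded by $2\ell+2$ and vanish on $I_0$, and $\max_I|F-G|\ge a/2$.

Expanding $x^i(y-\lambda_f(x))^j$ shows that $d(f-\lambda_f,g-\lambda_f)\le Cd$. Since $|Q_0|\le Cd$, we conclude that $d(F,G)\le Cd$.

*Step 2: A polygon with few sign changes.* Let $D=\mathbf 1_{y<F(x)}-\mathbf 1_{y<G(x)}$ for $x$ between $0$ and $I_0$, and let $D=0$ elsewhere. This is the winding number of a closed path consisting of

- at most $\ell$ edges from each of the two graphs,
- one edge on the line $x=0$, and
- one edge on the line $y=0$.

The path thus has at most $N=2\ell+2$ vertices.

Take a smooth cutoff with bounded derivatives that equals one to the left of $I_0$ and zero to its right. Apply (3.4) to $F,G$, with $u$ equal to $x^i$ times this cutoff. Since $F=G$ on $I_0$, all moments of $D$ of degree at most $N-3$ are bounded by $Cd$. So Lemma 3.2 applies to $D$ with $\delta=Cd$.

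A horizontal line containing no vertex crosses at most $2\ell+1$ edges. On that line, $D$ is a compactly supported, integer-valued step function of total variation at most $2\ell+1$. Such a function, if nonzero and with $s$ sign changes, has variation at least $2(s+1)$. Hence

$$D(\cdot,y)\text{ has at most }\ell-1\text{ sign changes for almost every }y. \tag{3.7}$$

*Step 3: A parallelogram between the graphs.* The function $F-G$ is affine on $I$. After exchanging $F$ and $G$ if necessary, we therefore have $F-G\ge a/4$ on a subinterval of length $h/4$. Let $x_0$ be its midpoint, let $y_0=G(x_0)+a/8$, and let $b$ be the slope of $G$ on $I$. Then $D=1$ on

$$T=\{(x,y):\ |x-x_0|<h/8,\ \ |y-y_0-b(x-x_0)|<a/8\}.$$

Put $r=\max(a,|b|h)$, so that $h<a\le r\le C$. We claim that every horizontal line with $|y-y_0|<r/16$ meets $T$ in an interval of length at least $ah/(8r)$.

- If $|b|h\le a$, the intersection contains all $x$ with $|x-x_0|<h/16$.
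- If $|b|h>a$, it contains all $x$ with $|x-x_0-(y-y_0)/b|<a/(16|b|)$.

This proves the claim.

*Step 4: A test function at scale $r$.* Define

$$\widetilde D(x,y)=D(x_0+rx,\,y_0+ry),\qquad \omega=\frac{ah}{8r^2},\qquad \chi(x)=(1-x^2)_+^{N+1},$$

$$M_i(y)=\int x^i\chi(x)\widetilde D(x,y)\,dx\qquad(0\le i\le\ell-1).$$

For $|y|<1/16$, Step 3 gives an interval of length $\omega$ inside $[-\frac18,\frac18]$ on which $\widetilde D(\cdot,y)=1$. By (3.7), for almost every such $y$ the function $\widetilde D(\cdot,y)$ has a sign polynomial $P_y$ on $[-1,1]$ of degree at most $\ell-1$. By (3.1),

$$\int P_y(x)\chi(x)\widetilde D(x,y)\,dx\ge c\,\omega^\ell .$$

The coefficients of $P_y$ are bounded, so

$$\max_i|M_i(y)|\ge c_1\omega^\ell\qquad\text{for almost every }|y|<1/16. \tag{3.8}$$

Each $M_i$ is piecewise polynomial, with degree and number of pieces bounded in terms of $\ell$. Indeed, $M_i(y)$ is a signed sum of values of an antiderivative of $x^i\chi$ at the points where the edges cross the level $y$. Each crossing point is affine in $y$ on the vertical range of its edge.

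The sets $\{y:\pm M_i(y)\ge c_1\omega^\ell\}$ therefore consist of a bounded number of intervals. By (3.8), one of them contains a subinterval of $(-\frac1{16},\frac1{16})$ of length $c_2=c_2(\ell)>0$. Let $\zeta\ge0$ be a translate of a fixed smooth bump, supported in this subinterval. With the corresponding index $i$, put

$$\psi(x,y)=x^i\chi(x)\zeta(y).$$

Then $\|\psi\|_{C^N}\le C$ and $|\iint\psi\widetilde D|\ge c\,\omega^\ell$. Lemma 3.2 now gives

$$c\,r^2\omega^\ell\le C\,d\,r^{1-2\ell}.$$

Hence $d\ge c\,r(ah)^\ell\ge c\,a^{\ell+1}h^\ell$, which is (3.5).

Finally, $\|f-g\|_q^q\le\sum_Ia_I^{1+1/\ell}h_I$ yields (3.6). In Example 2.2 we have $\|f_h-g_h\|_q^q=c_qh$ and $d(f_h,g_h)\le h^\ell$, so the exponent is optimal. □

## 4 Rates of Convergence

### 4.1 Description of the estimators

Let $J=J(k,\ell,p)\ge2\ell+k$ be an integer, chosen large enough for Lemma 4.1 below. We assume

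$$\mathbb E|U|^{2J}+\mathbb E|V|^{2J}\le K. \tag{4.1}$$

Put $A_{ij}=\mathbb E X^iY^j$ for $i\le J$ and $j\le2\ell+2$. In both error models,

$$\mathbb E W^iY^j=\sum_{s=0}^i\binom is\,\mathbb EU^s\,A_{i-s,j}.$$

The numbers $A_{i0}$ are known, so the equations with $j=0$ determine the moments of $U$. The remaining equations then determine all $A_{ij}$. Both systems are triangular with unit diagonal. Thus each $A_{ij}$ is a known polynomial in the moments of $(W,Y)$.

Let $\widehat A_{ij}$ be the same polynomial evaluated at the sample moments, and let $E=\max_{i,j}|\widehat A_{ij}-A_{ij}|$. The sample moments have variance at most $C/m$, and polynomials are locally Lipschitz. Therefore

$$\mathbb E\min(1,E^2)\le C/m. \tag{4.2}$$

For $g\in S_{2,\ell}$ and a real vector $\mathbf v=(v_0,\dots,v_{2\ell+2})$ with $v_0=1$ and $v_1=0$, put

$$A_{ij}(g,\mathbf v)=\sum_{s=0}^j\binom js v_s\int_0^1x^ig^{j-s}p\,dx .$$

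Under (I), we have $A_{ij}=A_{ij}(f,\mathbf v)$ with $v_s=\mathbb EV^s$. The two estimators are defined by the problems

$$\widehat f_{\rm I}:\qquad\max_{i\le J,\ j\le2\ell+2}|\widehat A_{ij}-A_{ij}(g,\mathbf v)|=\min_{g\in S_{2,\ell},\ \mathbf v}, \tag{4.3}$$

$$\widehat f_{\rm C}:\qquad\max_{i<2\ell+k}\Big|\widehat A_{i1}-\int_0^1x^igp\,dx\Big|=\min_{g\in S_{k,\ell}}. \tag{4.4}$$

In each case we enumerate a countable dense set of parameters and take the first element within $1/m$ of the infimum. This ensures existence and measurability. The size of these problems does not depend on $m$.

The next lemma removes the weight $p$ and the unknown moments of $V$.

**Lemma 4.1.** *There is $J=J(\ell,p)$ with the following property. Let $f,g\in S_{2,\ell}$, and let $\mathbf v,\mathbf v'$ be vectors as above with $\max_s|v_s|\le1+K$. Then*

$$d(f,g)\le C\delta,\qquad\text{where}\quad \delta=\max_{i\le J,\ j\le2\ell+2}|A_{ij}(f,\mathbf v)-A_{ij}(g,\mathbf v')| .$$

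*Proof.* We compute with power series in $z$ modulo $z^{2\ell+3}$, and write $\|\cdot\|$ for the largest modulus of a coefficient. Put

$$\Theta(z)=\frac{\sum_sv'_sz^s/s!}{\sum_sv_sz^s/s!}=1+O(z^2),\qquad R(u)=\int_0^1u\,\big(e^{zf}-\Theta e^{zg}\big)\,dx,$$

and let $H=d(f,g)+\|\Theta-1\|$.

The series $R(x^ip)$ is the exponential generating series of the differences $A_{ij}(f,\mathbf v)-A_{ij}(g,\mathbf v')$, divided by the denominator of $\Theta$. That denominator has a bounded inverse. Together with (3.4), this gives

$$\|R(x^ip)\|\le C\delta\quad(i\le J),\qquad\|R(u)\|\le C_0H\|u\|_{C^{2\ell+4}},$$

where $C_0$ depends only on $\ell$.

Divide $[0,1]$ into $4\ell+2$ equal intervals. In each, fix a smooth bump $\chi\ge0$ of integral one. Consider the finite family of functions $x^i$ and $x^i\chi$ with $i\le2\ell+2$. Given $\eta>0$, each member $u$ is within $\eta$ in $C^{2\ell+4}$ of a polynomial times $p$. Take $J$ at least as large as the degrees of these polynomials. Then every member satisfies

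$$\|R(u)\|\le\rho:=C_\eta\delta+C_0\eta H.$$

In the rest of the proof, the constants $C$ depend only on $\ell$. Choose a bump $\chi$ supported in $I_0$. The coefficient of $z$ in $R(u)$ is $\int u(f-g)$. Since $f-g$ is affine on $I_0$, the choices $u=\chi$ and $u=x\chi$ give

$$\int\chi|f-g|\le C\rho .$$

On $I_0$, the coefficients of $e^{-zg}$ are polynomials in $x$ of degree at most $2\ell+2$, with bounded coefficients. Combining the bounds for $R(x^i\chi)$ therefore gives

$$\Big\|\int\chi\,e^{z(f-g)}dx-\Theta\Big\|\le C\rho .$$

As $|f-g|\le1$, the last two inequalities imply $\|\Theta-1\|\le C\rho$. The bounds for $R(x^i)$ now give $d(f,g)\le C\rho$.

Thus $H\le C_1\rho$ with $C_1=C_1(\ell)$. Choosing $\eta=1/(2C_0C_1)$ yields $H\le2C_1C_\eta\delta$. □

**Theorem 4.2 (Rate of Convergence).** *Let $p\in C^{2\ell+4}[0,1]$ be positive and known, and assume* (4.1).

*(a) Under* (I),

$$\sup_{f\in S_{2,\ell}}\mathbb E\|\widehat f_{\rm I}-f\|_2^2\le C\,m^{-1/(2\ell)} .$$

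*(b) Under* (C), *for every $k\ge2$,*

$$\sup_{f\in S_{k,\ell}}\mathbb E\|\widehat f_{\rm C}-f\|_2^2\le C\,m^{-1/(4\ell)} .$$

*Proof.* The true parameters give a value of at most $E$ in (4.3). The fitted and true moments therefore differ by at most $2E+1/m$. Lemma 4.1 and Theorem 3.3 with $q=2$ give

$$\|\widehat f_{\rm I}-f\|_2^2\le\min\{1,\ C(2E+1/m)^{1/\ell}\}.$$

Now (a) follows from (4.2) and Jensen's inequality.

For (b), we have $A_{i1}=\int x^ifp$, so $d_p(\widehat f_{\rm C},f)\le2E+1/m$. By (3.2), every cell of this pair satisfies

$$a_I^2h_I\le(a_Ih_I^{2\ell})^{1/(2\ell)}\le Cd_p^{1/(2\ell)}.$$

Sum over the cells and conclude as before. □

### 4.2 Optimality

We use Le Cam's two-point bound [17]. If the laws of the data under $f$ and $g$ have total variation distance at most $1/2$, then every estimator has squared $L_2$ risk at least $\|f-g\|_2^2/16$ under one of them.

The hypothesis holds if the Kullback–Leibler divergence between the two laws is at most $1/2$. In particular, it holds if the $\chi^2$ divergence for one observation is at most $1/(2m)$.

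**Theorem 4.3 (Optimality).** *Let $p\in C^{2\ell+4}[0,1]$ be positive, let $U\sim N(0,\gamma^2)$ with $\gamma>0$, and let $m\ge2$. The following bounds hold even if $p$ and the error distributions are known.*

*(a) Under* (I) *with $V\sim N(0,\sigma^2)$, $\sigma>0$, every estimator satisfies*

$$\sup_{f\in S_{2,\ell}}\mathbb E\|\widehat f-f\|_2^2\ge c\,m^{-1/(2\ell)} .$$

*(b) In the instance of* (C) *where $Y\in\{0,1\}$ and $\mathbb P(Y=1\mid X)=f(X)$, every estimator satisfies, for each $k\ge2$,*

$$\sup_{f\in S_{k,\ell}}\mathbb E\|\widehat f-f\|_2^2\ge c\,m^{-1/(4\ell)} .$$

*(c) With the Gaussian errors of (a), the bound in (b) holds for every estimator that depends only on $W_1,\dots,W_m$ and on $L\le m^{1/(4\ell)}/\sqrt{\log m}$ linear forms in $Y_1,\dots,Y_m$. The coefficients of these forms may depend on $W_1,\dots,W_m$.*

*Proof.* Let $\varphi_\gamma$ be the density of $N(0,\gamma^2)$, and put $\kappa_w(x)=p(x)\varphi_\gamma(w-x)$. For $x\in[0,1]$ and $s\le2\ell-1$,

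$$|\kappa_w^{(s)}(x)|\le Ce^{C|w|}\varphi_\gamma(w),\qquad\kappa_w(x)\ge ce^{-C|w|}\varphi_\gamma(w). \tag{4.5}$$

(a) One observation has density

$$\varrho_f(w,y)=\int_0^1\kappa_w(x)\,\varphi_\sigma(y-f(x))\,dx .$$

Take the pair from Example 2.2. Only $x\in[0,h]$ contributes to $\varrho_{f_h}-\varrho_{g_h}$. By (2.2), we may subtract from $\kappa_w$ its Taylor polynomial of degree $\ell-2$ at zero; for $\ell=1$ nothing is subtracted. This gives

$$|\varrho_{f_h}-\varrho_{g_h}|\le Ch^\ell e^{C(|w|+|y|)}\varphi_\gamma(w)\varphi_\sigma(y).$$

On the other hand, $\varrho_{g_h}\ge ce^{-C(|w|+|y|)}\varphi_\gamma(w)\varphi_\sigma(y)$. The $\chi^2$ divergence is therefore at most $Ch^{2\ell}$. Since $\|f_h-g_h\|_2^2=ch$, the claim follows by taking $h$ to be a small multiple of $m^{-1/(2\ell)}$.

(b) Take the pair from Example 2.3, and let $u=\bar f_h-\bar g_h$. By (2.3), we may now subtract the Taylor polynomial of degree $2\ell-2$. With (4.5), this yields

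$$\mathbb E\big(\mathbb E[u(X)\mid W]^2\big)=\int_{\mathbb R}\frac{\big(\int\kappa_wu\,dx\big)^2}{\int\kappa_w\,dx}\,dw\le Ch^{4\ell}. \tag{4.6}$$

Both values of $Y$ have conditional probability at least $1/4$. So the $\chi^2$ divergence is also at most $Ch^{4\ell}$. Take $h$ to be a small multiple of $m^{-1/(4\ell)}$.

(c) Use the same pair. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the span of the coefficient vectors of the linear forms, and let $\mathbf u=(u(X_i))_i$.

Given all $X_i$ and $W_i$, the two laws of $\Pi\mathbf Y$ are Gaussian, with Kullback–Leibler divergence $|\Pi\mathbf u|^2/(2\sigma^2)$. The divergence between the two laws of $(\mathbf W,\Pi\mathbf Y)$ is at most the expectation of this quantity.

Given $\mathbf W$, the $X_i$ are independent, and $\operatorname{tr}\Pi\le L$. Hence

$$\mathbb E\big[|\Pi\mathbf u|^2\mid\mathbf W\big]\le\sum_i\mathbb E[u(X_i)\mid W_i]^2+L\max_i\mathbb P(X_i\le h\mid W_i).$$

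The function $\log\kappa_w$ has Lipschitz constant at most $C(1+|w|)$ on $[0,1]$. It follows that $\mathbb P(X\le h\mid W=w)\le Ch(1+|w|)$. Using (4.6) and $\mathbb E\max_i|W_i|\le C\sqrt{\log m}$, we bound the divergence by

$$C\big(mh^{4\ell}+Lh\sqrt{\log m}\big).$$

This is at most $1/2$ when $h$ is a small multiple of $m^{-1/(4\ell)}$. □

Part (c) applies, for example, to least squares corrected for input noise, whenever $\mathbb E[g(X)\mid W=w]$ is approximated by an expansion in $L$ fixed functions of $w$. This remains true if the knots are optimized globally and a Tikhonov penalty with prescribed weights is added.

### 4.3 Unknown design density

When $p$ is unknown, a short piece of the graph can be hidden by changing the density along a distant piece of the same straight line.

**Theorem 4.4 (No Algebraic Rate).** *Let $\ell\ge3$ and $s\in\mathbb N$. Assume* (I) *with known errors $U\sim N(0,\gamma^2)$ and $V\sim N(0,\sigma^2)$, where $\gamma,\sigma>0$. There is $C=C(s)$ such that, for all sufficiently large $m$, every estimator satisfies*

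$$\sup_{\|p-1\|_{C^s}\le1/2}\ \sup_{f\in S_{2,\ell}}\mathbb E\|\widehat f-f\|_2^2\ge m^{-C/\log\log m},$$

*where $p$ ranges over smooth probability densities on $[0,1]$.*

*Proof.* Let $0<h<1/6$. Let $f$ equal $\frac12+x-h$ on $[0,\frac13]$, equal $\frac12$ on $[\frac23,1]$, and be affine in between. Put $g=\max(f,\frac12)$. Then $f,g\in S_{2,\ell}$ and $\|f-g\|_2^2=h^3/3$.

Fix nonzero smooth bumps $\chi_1,\chi_2\ge0$, supported in $[\frac16,\frac13]$ and $[\frac23,1]$ respectively. For $n\ge1$ and $\nu=1,2$, let $P_\nu$ be the polynomial of degree at most $n$ with

$$\int\chi_\nu P_\nu Q\,dx=\int_0^hQ\,dx\qquad(\deg Q\le n).$$

The inequalities of Chebyshev and Markov for polynomials give $\|Q\|_{C^s[0,1]}\le C^n\|Q\|_{L_2(\chi_\nu)}$ for these $Q$. Hence $\|\chi_\nu P_\nu\|_{C^s}\le hC_2^n$ for some $C_2=C_2(s)\ge2$. With $h=C_2^{-n}/4$, the function

$$\widetilde p=1+\chi_1P_1-\chi_2P_2$$

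is an admissible density.

Compare the law of $(X,f(X))$ under the uniform density with the law of $(X,g(X))$ under $\widetilde p$. Their difference is carried by two lines:

- on $y=\frac12+x-h$, it has density $\mathbf 1_{[0,h]}-\chi_1P_1$ with respect to $dx$;
- on $y=\frac12$, it has density $\chi_2P_2-\mathbf 1_{[0,h]}$.

A bivariate polynomial of degree at most $n$ restricts to a polynomial of degree at most $n$ on each line. So the differences $\Delta_{ij}$ between the moments of the two laws vanish for $i+j\le n$. In all cases $|\Delta_{ij}|\le1$.

Let $\varrho,\widetilde\varrho$ be the corresponding densities of $(W,Y)$. Expanding $(\varrho-\widetilde\varrho)/(\varphi_\gamma\varphi_\sigma)$ in Hermite polynomials, as in [18], gives

$$\|\varrho-\widetilde\varrho\|_1^2\le\sum_{i,j}\frac{\Delta_{ij}^2}{\gamma^{2i}\sigma^{2j}\,i!\,j!}\le\sum_{r>n}\frac{(\gamma^{-2}+\sigma^{-2})^r}{r!}.$$

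For $n=\lceil3\log m/\log\log m\rceil$, the right side is $m^{-3+o(1)}$. The total variation distance between the $m$-fold products therefore tends to zero. The two-point bound gives a risk of at least $h^3/48\ge m^{-C/\log\log m}$. □

## 5 Extensions and Open Problems

The slow rates for a known density come from clustered knots. In [2], a minimum knot distance is imposed for stability, and separated knots are linked to linguistic interpretability. The same constraint also restores the parametric rate.

**Corollary 5.1 (Separated Knots).** *Under the assumptions of Theorem 4.2(b), let $k=2$. Suppose that consecutive knots of $f$, including $0$ and $1$, are at least $\epsilon$ apart, and impose this constraint in* (4.4). *Then*

$$\mathbb E\|\widehat f_{\rm C}-f\|_2^2\le\frac{C}{m\,\epsilon^{4\ell-1}} .$$

*Proof.* For two such controllers, any two adjacent cells have total length at least $\epsilon$. The first and last cells each have length at least $\epsilon$. So every endpoint of a cell belongs to a cell of length at least $\epsilon/2$.

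Since $a_I$ is attained at an endpoint of $I$, the largest value of $a_I^2h_I$ occurs on a cell of length at least $\epsilon/2$. By (3.2), this value is at most $Cd_p^2\epsilon^{1-4\ell}$. Now use $d_p\le2E+1/m$ and (4.2). □

The true response need not be a controller. Suppose it is a measurable function $f_0:[0,1]\to[0,1]$ at $L_1$ distance $b$ from $S_{2,\ell}$. The moments $A_{ij}$ are Lipschitz in the $L_1$ norm. Under the remaining assumptions of Theorem 4.2(a), its proof therefore gives

$$\mathbb E\|\widehat f_{\rm I}-f_0\|_2^2\le C\,(m^{-1/2}+b)^{1/\ell}.$$

Several questions remain open. With independent errors, we have found the exact exponent only for triangular membership functions. For $k\ge3$ the upper bound $m^{-1/(4\ell)}$ still applies, but Lemma 3.2 relies on straight edges. The exact rates for trapezoidal membership functions and for several inputs are also unknown to us.

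Our constants depend on $\ell$ and on the noise levels, and we have not determined this dependence. Finally, (4.3) is a nonconvex problem, and its numerical behavior remains to be studied.

## References

[1] L. Boysen, S. Bruns, and A. Munk. Jump estimation in inverse regression. *Electron. J. Stat.*, 3:1322–1359, 2009.

[2] M. Burger, J. Haslinger, and U. Bodenhofer. Regularized optimization of fuzzy controllers. Technical Report SCCH-TR-0056, Software Competence Center Hagenberg.

[3] P.J. Davis. Triangle formulas in the complex plane. *Math. Comp.*, 18:569–577, 1964.

[4] C. de Boor. *A Practical Guide to Splines*. Springer, New York, revised edition, 2001.

[5] J. Fan and Y.K. Truong. Nonparametric regression with errors in variables. *Ann. Statist.*, 21:1900–1925, 1993.

[6] S. Frick, T. Hohage, and A. Munk. Asymptotic laws for change point estimation in inverse regression. *Statist. Sinica*, 24:555–575, 2014.

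[7] R.J. Gardner and P. McMullen. On Hammer's X-ray problem. *J. London Math. Soc. (2)*, 21:171–175, 1980.

[8] R.C. Geary. Inherent relations between random variables. *Proc. Roy. Irish Acad. Sect. A*, 47:63–76, 1942.

[9] N. Gravin, J. Lasserre, D.V. Pasechnik, and S. Robins. The inverse moment problem for convex polytopes. *Discrete Comput. Geom.*, 48:596–621, 2012.

[10] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 46:2844–2870, 2018.

[11] M.G. Krein and A.A. Nudel'man. *The Markov Moment Problem and Extremal Problems*. American Mathematical Society, Providence, 1977.

[12] H. Küchenhoff and R.J. Carroll. Segmented regression with errors in predictors: semi-parametric and parametric methods. *Stat. Med.*, 16:169–188, 1997.

[13] P. Milanfar, G.C. Verghese, W.C. Karl, and A.S. Willsky. Reconstructing polygons from moments with connections to array processing. *IEEE Trans. Signal Process.*, 43:432–443, 1995.

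[14] S.M. Schennach and Y. Hu. Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.*, 108:177–186, 2013.

[15] M. Sedki et al. Methods for adjusting for covariate measurement error in flexible modelling of functional form: results of a blinded, controlled neutral comparison simulation study. arXiv:2606.10123, 2026.

[16] Y. Shen, Q. Han, and F. Han. On a phase transition in general order spline regression. arXiv:2004.10922, 2020.

[17] A.B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.

[18] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48:1981–2007, 2020.
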